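# Which Kernels Track Swaps? A Rigidity Theorem for One-Layer DeltaFormer

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaFormer is derived by running the delta rule in the feature space of a kernel, and its expressivity is demonstrated by tracking swaps of $n$ objects. That demonstration uses a rounding function, which has no feature space. We ask which kernels can replace it. We study one layer without positional encoding, with $n\ge5$ objects and any number of heads of any dimension. Arithmetic is exact, and the decoder is any tame function, a class that includes the usual feed-forward networks. For unnormalized kernels, we prove that tracking at all lengths is possible if and only if the gated kernel matrix of a single head has an explicit *root form*. Hence the exponential kernel cannot track arbitrary swaps, although the linear kernel can. With tied keys, the only dot-product kernels with nonnegative power series that succeed are affine, and they need key dimension at least $n-2$. The failure also appears at finite length. With the exponential kernel, tied keys and non-expansive gates, $H$ heads reach normalized states within $2^{-p}$ of each other on two inputs of length $\exp(O(\log^2(H+p)))$ that have different answers.

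## 1 Introduction

The delta rule lets a parallelizable sequence model compose permutations [2, 3], a task that is complete for $NC^1$ [9]. Xu et al. [1] carry the rule into a possibly infinite-dimensional feature space and call the resulting architecture DeltaFormer. They prove that it tracks swaps of $n$ objects with keys of dimension $O(\log n)$, and they observe that accuracy on this task depends strongly on the kernel.

The derivation and the theorem use different kinds of kernel. The derivation assumes $\kappa(x,y)=\psi(x)^\top\psi(y)$. The theorem uses a rounded inner product, which is not positive semidefinite. This leaves a basic question open: does a nonlinear feature space help the delta rule to track swaps?

For one layer and dot-product kernels, we show that it does the opposite. The swaps $(1\,2)$ and $(3\,4)$ commute, and the swaps $(1\,2)$, $(2\,3)$, $(1\,3)$ generate a group of rank two. A head that tracks swaps must reproduce such relations, up to weights, as exact orthogonality and linear dependence among its features. A nonlinear feature map destroys these relations. The main difficulty is to prove that no other mechanism exists, even when the states are unbounded and the decoder combines many heads without any margin.

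Our contributions concern one layer without positional encoding and $n\ge5$ objects:

- We prove a converse to the construction of [1]. With an unnormalized kernel and a tame decoder, swaps can be tracked at all lengths exactly when one head has root form (Theorem 1). This settles four of the five kernels compared in [1], and a separate argument settles softmax.
- We classify the dot-product kernels with nonnegative power series, for tied keys. Only the affine ones track all swaps (Theorem 2), so no kernel in this class gives the logarithmic key dimension of [1].
- We give a finite-length bound that is independent of the key dimension. With the exponential kernel, tied keys and non-expansive gates, tracking to length $T$ with $H$ heads and state resolution $2^{-p}$ requires $H+p\ge\exp(\Omega(\sqrt{\log T}))$ (Theorem 3).

## 2 Related Work

**State Tracking with the Delta Rule** Grazzi et al. [2] and Peng et al. [3] realize swaps as reflections, and Xu et al. [1] compress this construction by rounding. The sufficiency half of Theorem 1 is a weighted form of their argument. Siems et al. [4] study several updates per token and several layers. Merrill et al. [8] place linear RNNs in $PNC^1$. These works do not determine which kernels suffice.

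**Obstructions for One Layer** The closest results restrict which groups a linear recurrence can track. Siems et al. [5] rule out $S_5$, with all group elements as inputs, for non-expansive Complex KDA and for DeltaProduct with at most three factors, assuming finitely many reachable states. Shikder et al. [6] relate tracking to whether the transitions cover the target group. The Orbit paper [7] treats exact arithmetic and o-minimal readouts for transitions in a compact group, with decay and without writes. We use the same notion of readout. Our transitions are rank-one updates that may be singular, expansive or non-symmetric, and writes are allowed. Our conclusion identifies the kernel matrix itself, on a task that the linear kernel solves.

**Mathematical Tools** Appendix A uses the torsion argument behind Borel's neat subgroups [17]. It follows the idea of strong approximation [18], implemented through the theorem of Larsen and Pink [14]. Appendix B uses balance in signed graphs [19]. Appendix C is inspired by the recursions of Barrington [9] and Solovay–Kitaev [20]. We replace their commutators by a pigeonhole step, because our transitions need not have inverses.

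## 3 Method

### 3.1 The Swap Task and the Layer

Let $n\ge5$, and let $\Sigma$ be the edge set of a connected graph on $\{1,\dots,n\}$. The token $a=\{i,j\}$ exchanges the objects at positions $i$ and $j$, and $\tau_a$ is the corresponding transposition. For a word $x=a_1\cdots a_t$, put $\pi(x)=\tau_{a_1}\circ\cdots\circ\tau_{a_t}$. As in [1], the answer is $\pi(x)(1)$, the object now at position 1. The *full task* uses the complete graph. A layer *tracks* the task if it answers correctly on every nonempty word.

A DeltaFormer head computes

$$u_t=\alpha_tv_t-\beta_t\sum_{i<t}\kappa_1(k_i,w_t)\,u_i,\qquad o_t=\sum_{i\le t}\kappa_2(k_i,q_t)\,u_i. \tag{1}$$

**Assumption 1** *There is one layer with finitely many heads, each with its own cache. The quantities $k_t,w_t,q_t,v_t,\alpha_t,\beta_t$ depend only on the token $a_t$, and we index them by that token. The kernel $\kappa_1$ is any real function of its two arguments.*

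The keys are *tied* if $w_a=k_a$, as in the derivation and the main theorem of [1].

### 3.2 Rewriting the Cache as a Matrix State

Let $U_t$ be the matrix whose column $b\in\Sigma$ is the sum of the $u_i$ with $i\le t$ and $a_i=b$. Define the *gated kernel matrix*

$$C_{ab}=\beta_b\,\kappa_1(k_a,w_b).$$

With $a=a_t$, Eq. 1 becomes

$$U_t=U_{t-1}\big(I-Ce_ae_a^\top\big)+\alpha_av_ae_a^\top. \tag{2}$$

The output $o_t$ is a function of $U_t$ and $a_t$. If $\kappa_2$ is a softmax, it also depends on the token counts.

We give the decoder all of this information. Call a function *tame* if it is definable, with real parameters, in a fixed o-minimal expansion of the real field that defines $\exp$ and the gamma function on $(0,\infty)$. Such structures exist and can be taken to define the error function as well [12, 13].

**Assumption 2** *Arithmetic is exact. The answer is a tame function of the matrices $U_t$ of all heads, the token counts and the current token.*

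### 3.3 Rigidity of Swap Tracking

**Definition 1** *A matrix $C\in\mathbb R^{\Sigma\times\Sigma}$ has root form if there are nonzero reals $z_{a,i}$, for $i\in a\in\Sigma$, such that*

$$C_{ab}=\sum_{i\in a\cap b}\frac{z_{b,i}}{z_{a,i}}.$$

Equivalently, $C_{ab}=\eta_a^\top\xi_b$, where

$$\xi_a=\sum_{i\in a}z_{a,i}e_i,\qquad \eta_a=\sum_{i\in a}z_{a,i}^{-1}e_i. \tag{3}$$

Such a matrix has rank at most $n$ and satisfies

$$C_{aa}=2,\qquad C_{ab}=0\ \text{ if }a\cap b=\emptyset,\qquad C_{ab}C_{ba}=1\ \text{ if }|a\cap b|=1. \tag{4}$$

The construction of [1] is the case $\xi_a=\eta_a=e_i-e_j$, the roots of the symmetric group.

**Theorem 1** *Under Assumptions 1 and 2, fix the kernel $\kappa_1$ and the parameters $k_a,w_a,\beta_a$ of every head. There are values (of any dimension), gates $\alpha_a$ and a decoder with which the layer tracks the task if and only if the matrix $C$ of some head has root form.*

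The proof is in Appendix A.

#### 3.3.1 What the Assumptions Allow

Assumption 2 covers any fixed network built from linear maps, ReLU, GELU, SiLU, softmax, normalization and argmax. It requires neither continuity nor a margin. Some restriction on the decoder is needed, since an exact real state can store the entire input.

Assumption 1 puts no bound on dimensions, norms or gates. It also covers a fixed prefix, such as the $n$ initial key–value pairs of [1], because a prefix only adds a constant to each $\alpha_av_a$ and to each unnormalized readout.

### 3.4 Kernels with a Feature Space

A *Mercer dot-product kernel* is $\kappa_1(k,k')=f(k^\top k')$, where $f(s)=\sum_{j\ge0}f_js^j$, all $f_j\ge0$, and the series converges at the squared norms of the keys used. Its feature map is $\psi(k)=\bigoplus_j\sqrt{f_j}\,k^{\otimes j}$. On unit keys, these are exactly the continuous dot-product kernels that are positive semidefinite in every dimension [10].

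**Theorem 2** *Under Assumptions 1 and 2, a layer with tied keys and a Mercer dot-product kernel can track the full task if and only if $f(s)=f_0+f_1s$ with $f_1>0$. In that case some head must have key dimension at least $n-2$.*

The proof is in Appendix B. One positive coefficient of degree two or more prevents tracking, whatever the dimension.

### 3.5 Finite Length and Finite Resolution

Theorems 1 and 2 concern unbounded length. We now allow the parameters to be chosen for a given length. For tied keys, let $\widehat U$ be $U$ with column $a$ multiplied by $\sqrt{\kappa_1(k_a,k_a)}$. Choose the unit of the values in each head so that $\sqrt{\kappa_1(k_a,k_a)}\,\|\alpha_av_a\|\le1$ for all $a$. Call the gates *non-expansive* if $0\le\beta_a\kappa_1(k_a,k_a)\le2$.

**Theorem 3** *Let $\kappa_1$ be either $\exp(k^\top k')$ with arbitrary keys, or a fixed non-affine Mercer dot-product kernel with unit keys. There is a constant $c$, depending only on the kernel, with the following property. Take any layer for the full task that satisfies Assumption 1 and has $H$ heads, tied keys and non-expansive gates. For every $p\ge1$, there are two words of length at most*

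$$\exp\big(c\log^2(H+p)\big)$$

*that have the same token counts, the same last token and different answers, and whose states $\widehat U$ differ by at most $2^{-p}$ in operator norm in every head.*

The proof is in Appendix C. It applies to every decoder, tame or not, that tolerates an error of $2^{-p}$ in $\widehat U$. In particular, polylogarithmically many heads and bits of resolution do not suffice. With the linear kernel, one head and a resolution depending only on $n$ suffice at all lengths, as the next section shows.

## 4 The Five Kernels of the Swap Experiment

Xu et al. compare five choices of $\kappa_1$ at length 16 [1, Figure 3]. Table 1 gives their status at all lengths.

| $\kappa_1$ | Tracks the full task? |
|---|---|
| Rounded inner product | Yes, on an open set of keys |
| Linear | Yes |
| ReLU of the inner product | Yes |
| Exponential | No, even with untied keys |
| Softmax | No, even on repetitions of one token |

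Table 1: One layer without positional encoding, exact arithmetic and a tame decoder.

**The first three kernels succeed.** Take $k_a=w_a=e_i+e_j$ and $\beta_a=1$. All inner products lie in $\{0,1,2\}$, so each kernel gives root form with $z_{a,i}=1$. With $\kappa_2=\kappa_1$, $q_a=e_1$ and $\alpha_av_a=-k_a$, the construction in Appendix A.2 gives $e_1+o_t=\pm e_{\pi(x)(1)}$. For rounding, $C$ does not change under small perturbations of the keys.

**The exponential kernel tracks exactly the stars.** If $\kappa_1$ never vanishes, Eq. 4 forbids two disjoint swaps. A connected graph on at least five vertices with no two disjoint edges is a star. Conversely, on a star take $k_a=w_a=\sqrt{\ln2}\,e_a$ and $\beta_a=1$. The exponential kernel then gives $C=I+\mathbf 1\mathbf 1^\top$, which has root form. The negative half applies equally to Gaussian and sigmoid kernels.

**Softmax fails on one repeated swap.** Suppose that every head normalizes $\kappa_1$ over $i<t$, as in [1, Appendix E]. On the input $a^t$ the weights are uniform. Writing $v=\alpha_av_a$, the only nonzero column of the state obeys

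$$y_1=v,\qquad y_t=\Big(1-\frac{\beta}{t-1}\Big)y_{t-1}+v.$$

If $\beta\ne-1$, then for large $t$ we have $y_t=tv/(1+\beta)+v'\,\Gamma(t-\beta)/\Gamma(t)$ for a constant vector $v'$. If $\beta=-1$, then $y_t=tv\,\big(\Gamma'(t+1)/\Gamma(t+1)-\Gamma'(1)\big)$. Both expressions are tame in $t$. A tame function of $t$ with finite range is eventually constant, but the answer alternates when $1\in a$.

**Robust solutions require flat pieces.** Let $\kappa_1=f(k^\top k')$ for any function $f$, with tied keys and $\beta_a=1$. Suppose that the full task can be tracked for all keys in a nonempty open set. That set contains a product of balls, one for each head. Some head has root form throughout its ball, since otherwise we could choose a failing point in every ball and contradict Theorem 1. By Eq. 4, there are three open intervals on which $f=0$, $|f|=1$ and $f=2$, respectively. Thus the flatness assumed in [1, Assumption 2] is necessary for robustness at these three levels, and no real-analytic $f$ has this robustness.

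## 5 Discussion

**Expressivity.** Star transpositions generate the symmetric group, so the exponential kernel can still solve an $NC^1$-complete task. Circuit complexity therefore does not detect the difference between the kernels in Table 1. That difference lies in which generators can be executed with one cache entry each.

**Kernel Design.** In the setting of Theorem 2, the logarithmic key dimension of [1] cannot come from a feature space. A kernel intended for swaps must attain the value zero and must admit low-rank matrices on distinct keys. Xu et al. also mention combining four exponential heads. A signed sum of exponentials inside one recurrence is a different kernel, which can vanish, so this does not conflict with our results.

## 6 Limitations

The results concern one layer with one cache entry per token. They do not cover positional encodings, short convolutions or further layers. Three entries per swap remove the obstruction for the exponential kernel, since $(i\,j)=(1\,i)(1\,j)(1\,i)$. The experiments of [1] use finite lengths and, by default, rotary embeddings, so our theorems do not predict their accuracies. Theorem 3 requires tied keys and non-expansive gates, and its constant comes from compactness. We do not know whether its bound can be made polynomial in $H+p$.

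## 7 Conclusion

Under Assumptions 1 and 2, a DeltaFormer layer can track swaps precisely when one head realizes a weighted copy of the roots of the symmetric group. Linear, ReLU and rounding kernels can do this. With tied keys, no non-affine Mercer dot-product kernel can do it for the full task, in any dimension.

## A Proof of Theorem 1

We write $\mathrm{Sym}(n)$ and $\mathrm{Alt}(n)$ for the symmetric and alternating groups. Matrices indexed by tokens are extended to words by multiplication. The main step is the following statement.

**Proposition 1** *Let $\rho(a)$, $a\in\Sigma$, be real matrices in a common block triangular form, with diagonal blocks $I-\xi_a^h(\eta_a^h)^\top$ for arbitrary vectors $\xi_a^h,\eta_a^h$. Suppose that a tame function $F$ satisfies $F(\rho(x))=\pi(x)$ for every word $x$. Then for some $h$, the matrix $\big((\eta_a^h)^\top\xi_b^h\big)_{a,b}$ has root form.*

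We use the following published facts.

- **O-minimality [11].** A tame function of one real variable with finite range is eventually constant. A definable subset of a definable manifold with empty interior is nowhere dense.
- **Larsen–Pink [14, Theorem 0.2].** For each $m$ there is $J(m)$ such that every finite subgroup $G$ of $GL_m$ over a field of characteristic $\ell>0$ has normal subgroups $G_3\le G_2\le G_1$ as follows. The index $[G:G_1]$ is at most $J(m)$. The quotient $G_1/G_2$ is a possibly empty direct product of finite simple groups of Lie type in characteristic $\ell$. The quotient $G_2/G_3$ is abelian of order prime to $\ell$, and $G_3$ is an $\ell$-group.
- **Groups of Lie type [15].** A finite simple group of Lie type in characteristic $\ell$ has order divisible by $\ell$ and a solvable outer automorphism group.
- **Coxeter's classification [16].** An irreducible finite real reflection group has type $A_m$, $B_m$, $D_m$, $I_2(m)$, $F_4$, $H_3$, $H_4$, $E_6$, $E_7$ or $E_8$.

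### A.1 Three Lemmas

**Lemma 1** *Let $X$ be a real matrix, $g$ a permutation, and $F$ a tame function with finite range such that $F(X^j)=g^j$ for all $j\ge1$. If an odd prime $q$ divides the order of $g$, then the multiplicative group generated by the nonzero eigenvalues of $X$ contains a primitive $q$-th root of unity.*

*Proof.* Let $\lambda_i$ be the nonzero eigenvalues and $\theta=(\lambda_i/|\lambda_i|)_i$. The closure $Z$ of $\{\theta^j:j\ge1\}$ is a closed subgroup of a torus, hence a compact semialgebraic manifold. By the Jordan form, $X^j=Y(j,\theta^j)$ for large $j$, where

$$Y(t,\zeta)=\operatorname{Re}\sum_i|\lambda_i|^t\zeta_iP_i(t)$$

for matrix polynomials $P_i$. The function $Y$ is tame.

For each $\zeta\in Z$, the function $t\mapsto F(Y(t,\zeta))$ is eventually constant. So $Z$ is covered by the countably many definable sets

$$Z_{m,y}=\{\zeta\in Z:F(Y(t,\zeta))=y\text{ for all }t\ge m\},\qquad m\in\mathbb N.$$

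By Baire's theorem, one of them contains a nonempty open subset $O$ of $Z$. All large $j$ with $\theta^j\in O$ give the same $g^j$, so they are congruent modulo $q$.

If $\theta^q$ generated a dense subgroup of $Z$, every residue class modulo $q$ would contain arbitrarily large such $j$. Hence it does not, and some character $\chi(\zeta)=\prod_i\zeta_i^{m_i}$ has $\chi(\theta)^q=1\ne\chi(\theta)$. Since $q$ is odd, $\chi(\theta)^2=\prod_i(\lambda_i/\bar\lambda_i)^{m_i}$ is a primitive $q$-th root of unity. Each $\bar\lambda_i$ is also an eigenvalue. ∎

In the setting of Proposition 1, refine the triangular form until the diagonal blocks $\sigma_i$ are irreducible over $\mathbb R$. Each $\sigma_i(a)-I$ has rank at most one.

**Lemma 2** *There are a block $\sigma=\sigma_i$, of size $m$, and a finitely generated ring $R\subset\mathbb R$ containing $1/n!$ with the following properties.*

1. *The matrices $\sigma(a)$ generate a group $G\le GL_m(R)$, and there is a homomorphism $\varphi:G\to\mathrm{Sym}(n)$ with $\varphi(\sigma(a))=\tau_a$.*
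2. *For every nonzero $c\in R$, there is a maximal ideal $\mathfrak p\not\ni c$ such that $\varphi$ factors through the reduction of $G$ modulo $\mathfrak p$.*

*Proof.* **Step 1: removing singular directions.** Choose a word $x_0$ that minimizes $\sum_i\operatorname{rank}\sigma_i(x_0)$, and let $E_i$ be the image of $\sigma_i(x_0)$. Every word containing $x_0$ has the same rank as $x_0$ in every block. Let $W$ be the list of words

$$x_0x_0,\qquad x_0x_0x_0,\qquad x_0ax_0,\qquad x_0aax_0\qquad(a\in\Sigma).$$

For $x\in W$, the image of $\sigma_i(x)$ lies in $E_i$. Its restriction $\hat\sigma_i(x)$ to $E_i$ is invertible, because $\sigma_i(xx_0)$ has rank $\dim E_i$. For any nonempty product $y$ of words in $W$, the nonzero eigenvalues of $\rho(y)$ are the eigenvalues of the matrices $\hat\sigma_i(y)$.

Extend $\pi$ and the $\hat\sigma_i$ to homomorphisms on the free group $\mathcal F$ on the list $W$. The image of $\pi$ contains $\pi(x_0)$ and hence every $\tau_a$, so it is $\mathrm{Sym}(n)$. Fix bases of the $E_i$. Let $R$ be generated by $1/n!$ and the entries of all $\hat\sigma_i(x)^{\pm1}$ with $x\in W$.

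**Step 2: one block for each prime.** Let $\mathfrak p$ be a maximal ideal of $R$. Then $R/\mathfrak p$ is a finite field of characteristic $\ell>n$. Let $N_i(\mathfrak p)\le\mathcal F$ be the kernel of $\hat\sigma_i$ modulo $\mathfrak p$.

Take $\gamma\in\bigcap_iN_i(\mathfrak p)$. The joint image of $\mathcal F$ under $\pi$ and all these reductions is finite, so $\gamma$ has the same image as some nonempty product $y$ of words in $W$. The eigenvalues of the $\hat\sigma_i(y)$ generate an integral extension of $R$ in which they are units. They are all congruent to 1 modulo a prime above $\mathfrak p$.

A primitive $q$-th root of unity $\zeta\equiv1$ would give $0=1+\zeta+\dots+\zeta^{q-1}\equiv q$, which is impossible for a prime $q\le n$. By Lemma 1, the order of $\pi(\gamma)$ is a power of two. Thus $\pi(\bigcap_iN_i(\mathfrak p))$ is a normal 2-subgroup of $\mathrm{Sym}(n)$, and it is trivial.

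Suppose that every $\pi(N_i(\mathfrak p))$ were nontrivial. Each would contain $\mathrm{Alt}(n)$. This group is perfect, and $[N,N']\subseteq N\cap N'$ for normal subgroups. So the image of the intersection would contain $\mathrm{Alt}(n)$, a contradiction. Hence $\pi(N_i(\mathfrak p))=1$ for some $i$.

**Step 3: one block for enough primes.** There is an $i$ such that, for every $c\ne0$, some $\mathfrak p\not\ni c$ has $\pi(N_i(\mathfrak p))=1$. Otherwise, choose a counterexample $c_i$ for each $i$. A finitely generated domain has zero Jacobson radical, so some $\mathfrak p$ avoids $\prod_ic_i$. This contradicts Step 2.

Fix this block $\sigma$. Then $\pi$ factors through $\hat\sigma$. A singular rank-one perturbation of $I$ is idempotent. If $\sigma(a)$ were singular, the words $x_0ax_0$ and $x_0aax_0$ would have the same matrix and different permutations. So every $\sigma(a)$ is invertible, and $E_i$ is the whole space.

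The group $\hat\sigma(\mathcal F)$ contains $\sigma(x_0)=\sigma(x_0^3)\sigma(x_0^2)^{-1}$, and therefore every $\sigma(a)$. The same identities show that the induced homomorphism sends $\sigma(a)$ to $\tau_a$. ∎

**Lemma 3** *The group $G$ of Lemma 2 is finite, or it transitively permutes $m$ lines whose direct sum is $\mathbb C^m$.*

*Proof.* The group $G$ is nonabelian, so $m\ge2$. Each generator $r=\sigma(a)$ has $\operatorname{rank}(r-I)=1$. A real endomorphism commuting with $G$ preserves the line $\operatorname{im}(r-I)$, so it is scalar by Schur's lemma. Hence $G$ is irreducible on $\mathbb C^m$.

**Case 1: some subgroup of finite index is reducible on $\mathbb C^m$.** We may take it to be a normal subgroup $D$, and we apply Clifford's theorem.

If $D$ has several isotypic components, $G$ permutes them transitively, and some generator $r$ moves one of them. Then $r-I$ is injective on that component, so all components are lines.

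Otherwise $\mathbb C^m=V'\otimes V''$ with $\dim V''\ge2$. The group $D$ acts only on $V'$, and each generator has the form $r=r'\otimes r''$. Suppose that $\dim V'\ge2$. For every $y\ne0$, the fixed hyperplane of $r$ meets $V'\otimes y$ nontrivially, so $y$ is an eigenvector of $r''$. Thus $r''$ is scalar. By symmetry so is $r'$, which contradicts $\operatorname{rank}(r-I)=1$.

Therefore $D$ consists of real scalars. Each generator has a scalar power, and this power is $I$ because 1 is an eigenvalue. All determinants in $G$ are then $\pm1$. So $D\subseteq\{\pm I\}$, and $G$ is finite.

**Case 2: every subgroup of finite index is irreducible on $\mathbb C^m$.** We derive a contradiction. Put $J=\max(J(m),m)$, and let $D$ be the intersection of all subgroups of index at most $J$. It has finite index because $G$ is finitely generated.

By Burnside's theorem, $D$ contains $m^2$ linearly independent matrices. Let $c\in R\setminus\{0\}$ be the determinant of their coordinate vectors, and choose $\mathfrak p\not\ni c$ as in Lemma 2. The reduction $\bar G$ maps onto $\mathrm{Sym}(n)$. Each of its subgroups of index at most $J$ is irreducible over $\overline{\mathbb F}_\ell$.

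Apply the Larsen–Pink theorem to $\bar G$. The normal $\ell$-subgroup $G_3$ is trivial by irreducibility. The stabilizer of a common eigenspace of $G_2$ has index at most $m$, so it is irreducible. Hence $G_2$ is scalar. Since $G_1$ is irreducible,

$$G_1/G_2=Y_1\times\dots\times Y_k$$

with $k\ge1$ and each $Y_j$ simple of Lie type.

Let $L_j$ be the commutator subgroup of the preimage of $Y_j$. These groups are perfect, commute with one another, and generate $G_1$ together with $G_2$. The representation is therefore a tensor product of $k$ factors of dimension at least two, with $L_j$ acting only on the $j$-th. In particular,

$$\operatorname{rank}(z-I)\ge2^{k-1}\qquad\text{for }I\ne z\in L_j. \tag{5}$$

If $g\in\bar G$ acts trivially on $G_1/G_2$, then $x\mapsto[g,x]$ is a homomorphism from $L_j$ to the abelian group $G_2$, so it is trivial. Thus $g$ centralizes $G_1$ and is scalar.

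Some generator $\bar r$ is not scalar, so there is $x\in G_1$ with $y=[\bar r,x]\in G_1\setminus G_2$. For some $j$, there is then $x'\in L_j$ with $I\ne z=[y,x']\in L_j$. Taking a commutator at most doubles $\operatorname{rank}(\,\cdot-I)$. Hence $\operatorname{rank}(z-I)\le4$, and Eq. 5 gives $k\le3$.

It follows that $Y_1\times\dots\times Y_k$ has a solvable outer automorphism group. Modulo scalars, $\bar G$ embeds in the automorphism group of this product. So every nonabelian composition factor of $\bar G$ is some $Y_j$ and has order divisible by $\ell$. But $\mathrm{Alt}(n)$ is a composition factor and $\ell>n$, a contradiction. ∎

### A.2 Completing the Proof

**Proof of Proposition 1.** Suppose first that $G$ is finite. It preserves an inner product, so it is an irreducible real reflection group with quotient $\mathrm{Sym}(n)$. Most types are excluded:

- Types $I_2$ and $F_4$ are solvable.
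- Types $E_6,E_7,E_8$ have the nonabelian composition factors $PSp_4(3)$, $Sp_6(2)$, $\Omega_8^+(2)$, respectively, and none is alternating.
- Modulo their centers, $H_3$ and $H_4$ are $\mathrm{Alt}(5)$ and $\mathrm{Alt}(5)\wr\mathbb Z_2$. Neither has a symmetric quotient of degree at least five.

Types $B$ and $D$ permute the coordinate lines transitively. So does type $A$ after we add a trivial summand. By Lemma 3, we may therefore assume in all cases that $G$ consists of complex monomial matrices and is transitive on the coordinate lines.

A monomial matrix with $\operatorname{rank}(r-I)=1$ is diagonal, or it exchanges two lines and fixes the other basis vectors. So $G$ induces the full symmetric group on the lines. Its diagonal subgroup is abelian and normal, so $\varphi$ kills it. Consequently there are exactly $n$ lines, and $\varphi$ induces an automorphism of $\mathrm{Sym}(n)$. This automorphism sends a transposition to a transposition, so it is inner.

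After relabeling the lines, $\sigma(\{i,j\})$ exchanges lines $i$ and $j$. The rank condition forces its two off-diagonal entries to be reciprocal. Hence every factorization $\sigma(a)=I-\xi_a\eta_a^\top$ has the form of Eq. 3, with complex $z_{a,i}$.

The block $\sigma$ acts on a quotient $V^+/V^-$ of invariant subspaces of one original block $h$. The map $\xi_a^h(\eta_a^h)^\top$ is nonzero on this quotient. Invariance then gives $\xi_a^h\in V^+\setminus V^-$ and shows that $\eta_a^h$ vanishes on $V^-$. So both descend to the quotient, with their pairings unchanged.

Finally, for each position $i$, rescale all $z_{a,i}$ by a common factor so that one of them is 1. The pairings do not change. The remaining $z_{a,i}$ are now entries of the real pairing matrix, so they are real. ∎

**Necessity in Theorem 1.** The token counts are the state of an extra head with $C=0$ and $\alpha_av_a=1$. Include this head, and let $\rho(a)$ be the direct sum, over all heads, of

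$$\begin{pmatrix}I-Ce_ae_a^\top&0\\ \alpha_av_ae_a^\top&I\end{pmatrix}.$$

By Eq. 2, the lower left blocks of $\rho(x)$ are the states after $x$. For each $j$, fix a nonempty word $y_j$ with $\pi(y_j)(1)=j$. Applying the decoder to $\rho(x)\rho(y_j)$ returns $\pi(x)(j)$. Thus $\pi(x)$ is a tame function of $\rho(x)$.

Proposition 1 applies with $\xi_a=Ce_a$ and $\eta_a=e_a$, whose pairing matrix is $C$. The identity blocks and the counting head have zero pairing matrix, so one of the original heads has root form.

**Sufficiency in Theorem 1.** Write $C_{ab}=\eta_a^\top\xi_b$ as in Eq. 3. Set $\alpha_av_a=-\xi_a$, and define $M_t=I+\sum_{i\le t}u_i\eta_{a_i}^\top$, which is an affine function of $U_t$. Eq. 1 gives $u_t=-M_{t-1}\xi_{a_t}$, so

$$M_t=M_{t-1}\big(I-\xi_{a_t}\eta_{a_t}^\top\big).$$

The last factor sends each $e_j$ to a nonzero multiple of $e_{\tau_{a_t}(j)}$. Hence the only nonzero coordinate of $M_te_1$ has index $\pi(x)(1)$. ∎

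## B Proof of Theorem 2

**Lemma 4** *If $K$ is positive semidefinite and $C_{ab}=K_{ab}\beta_b$ has root form, then all $\beta_a>0$, and $\sqrt{\beta_a\beta_b}\,K_{ab}=\xi_a^\top\xi_b$ for vectors $\xi_{\{i,j\}}=\pm e_i\pm e_j$.*

*Proof.* Positivity follows from $K_{aa}\beta_a=2$. The matrix $\sqrt{\beta_a\beta_b}\,K_{ab}$ has root form with weights $z_{a,i}/\sqrt{\beta_a}$. It is symmetric, so the weights at each position $i$ have a common absolute value. Rescale that value to 1. ∎

**Affine kernels.** Suppose that $f_1>0$ and $f$ is affine. If $f_0=0$, take $k_a=e_i+e_j$ and $\beta_a=1/f_1$. If $f_0>0$, take

$$k_a=\gamma\Big(e_i+e_j-\frac2n\mathbf 1\Big),\qquad \gamma^2=\frac{nf_0}{4f_1},\qquad\beta_a=\frac1{f_1\gamma^2}.$$

In both cases $C_{ab}=|a\cap b|$, which has root form.

In any root form, the submatrix on the $n-1$ swaps containing position 1 is similar to $I+\mathbf 1\mathbf 1^\top$, so it is invertible. An affine kernel in dimension $d$ has rank at most $d+1$. Hence $d\ge n-2$. A constant kernel violates Eq. 4.

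**Non-affine kernels.** Suppose that $f_m>0$ for some $m\ge2$, and choose $m\ge3$ if possible. Suppose also that a head has root form, and restrict it to five positions.

By Lemma 4, $\sqrt{\beta_a}\,\psi(k_a)\mapsto\xi_a$ extends to a linear isometry. In particular, no two features are parallel, so the ten keys are distinct. They are also nonzero, since $k_a=0$ would give $K_{ab}=K_{aa}\ne0$ for every $b$.

Give the edge $a=\{i,j\}$ the sign $-(\xi_a)_i(\xi_a)_j$. A cycle $Z$ is *balanced* if its signs multiply to $+1$. In that case $\sum_{a\in Z}\pm\xi_a=0$ for some choice of signs. So there are $\lambda_a\ne0$ with

$$\sum_{a\in Z}\lambda_ak_a^{\otimes j}=0\qquad\text{whenever }f_j>0. \tag{6}$$

We use the fact that at most $j+1$ pairwise nonparallel nonzero vectors have linearly independent $j$-th tensor powers. To see this, isolate one vector by a product of $j$ linear forms that vanishes on the others.

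**Step 1: balanced triangles.** By Eq. 6 with $j=m$, no key of a balanced triangle is alone in its direction. So its three keys lie on a line through the origin.

**Step 2: balanced 4-cycles.** The same argument leaves three possibilities.

i. All four keys are parallel.

ii. The keys form two parallel pairs with different directions. Each pair $\{a,b\}$ then cancels separately in every degree $j\ge1$. Hence $\lambda_a\psi(k_a)+\lambda_b\psi(k_b)$ is a nonzero multiple of the degree-zero unit vector $\omega$, and $f_0>0$. Since $\omega$ is orthogonal to no feature, its image under the isometry has at most one zero coordinate. That image is supported on the four positions of $Z$, so its support is exactly those positions. Thus all cycles of this kind use the same four positions.

iii. The keys have four different directions, and $f$ has degree two.

In case iii, suppose first that $f_1=0$. Since $f$ vanishes somewhere, $f=f_2s^2$. The squared cosine between two keys is then $1/2$ for adjacent swaps and $0$ for disjoint swaps. So $k_{13},k_{14},k_{23}$ all lie on the two diagonals of the plane spanned by the orthogonal keys $k_{12},k_{34}$. Two of them are parallel, which contradicts these squared cosines. Hence $f_1>0$.

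Now consider the subspace $V=\{(y^\top k_a)_{a\in Z}:y\in\mathbb R^d\}$ of $\mathbb R^4$, with the nondegenerate form $\operatorname{diag}(\lambda)$. It has dimension at least two. Eq. 6 with $j=2$ gives $V\subseteq V^\perp$, so $V=V^\perp$ and $\dim V=2$. Eq. 6 with $j=1$ gives $\mathbf 1\in V^\perp=V$. The four keys therefore span a plane and satisfy an equation $y^\top k_a=1$, so they lie on an affine line.

We can thus label the positions so that the keys of every balanced 4-cycle through position 5 lie on an affine line.

**Step 3: almost all keys lie on one line.** Consider the four copies of $K_4$ that contain position 5. In each copy, the signs of the four triangles multiply to $+1$. This gives two alternatives.

- Two triangles are balanced. They share an edge, so five of the six keys lie on a line through the origin.
- No triangle is balanced. Then all three 4-cycles are balanced. Any two of them share two edges, so all six keys lie on an affine line.

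Two copies share three edges. If both are of the first kind, their lines pass through the origin and share a nonzero key. Otherwise their lines share two distinct keys. Hence all four lines coincide.

This line misses at most one key in each copy. Any two adjacent edges lie in a common copy, so the missed edges form a matching. The complement of a matching in $K_5$ contains a 5-cycle, and all five of its keys lie on the line.

**Step 4: a parity contradiction.** Write these five keys as $k_a=h+t_ay$, with $h\perp y$ and $\|y\|=1$. For disjoint swaps we have $f(\|h\|^2+t_at_b)=0$. Since $f$ is positive on $(0,\infty)$ and the keys are nonzero, this forces $t_at_b<0$.

The disjointness relation on the five edges of a 5-cycle is itself a 5-cycle. Signs cannot alternate around it. So no head has root form, and Theorem 1 completes the proof. ∎

## C Proof of Theorem 3

We use only the ten swaps on five positions. All norms are operator norms, and all constants depend only on the kernel.

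### C.1 Normalization

In one head, let $\hat\psi_a$ be the unit vector along $\psi(k_a)$, and put

$$b_a=\beta_a\|\psi(k_a)\|^2\in[0,2],\qquad \hat v_a=\|\psi(k_a)\|\,\alpha_av_a,\qquad r_a=I-b_a\hat\psi_a\hat\psi_a^\top.$$

After restricting to spans, we may assume that $\hat\psi_a,\hat v_a\in\mathbb R^{10}$. Let $\hat u_t=\|\psi(k_{a_t})\|u_t$ and $S_t=\sum_{i\le t}\hat u_i\hat\psi_{a_i}^\top$. Then $\hat u_t=\hat v_a-b_aS_{t-1}\hat\psi_a$ for $a=a_t$.

Put $s=\max(H+p,s_0)$ for a large constant $s_0$, and let $\theta=2^{-s}$. Reading $a$ multiplies the block row $(I,\theta S,\theta^2\widehat U)$ on the right by the $30\times30$ matrix

$$M_a=\begin{pmatrix}I&\theta\hat v_a\hat\psi_a^\top&\theta^2\hat v_ae_a^\top\\0&r_a&-\theta b_a\hat\psi_ae_a^\top\\0&0&I\end{pmatrix}.$$

This matrix is within $4\theta$ of the contraction $\operatorname{diag}(I,r_a,I)$. Therefore $\|M(x)\|\le2$ whenever $|x|\le2^s/8$. Every word constructed below has length $s^{O(\log s)}$, which is in this range when $s_0$ is large.

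We also add a counting head, with $b_a=0$, scalar values $\hat v_a=1$ and the features of the first head.

### C.2 Three Lemmas

**Lemma 5** *For every $\delta>0$ there is $L_0$ such that each head has two words $x,x'$ of length at most $L_0$ with $\pi(x)\ne\pi(x')$ and $\|r(x)-r(x')\|<\delta$. The bound $L_0$ depends only on $\delta$ and the kernel.*

*Proof.* Let $K_{ab}=\hat\psi_a^\top\hat\psi_b$. We first show that these Gram matrices lie in a closed set containing no matrix $(\xi_a^\top\xi_b/2)$ of the kind in Lemma 4.

For a fixed non-affine kernel and unit keys, the possible Gram matrices form a compact set, because ten keys span at most ten dimensions. The claim then follows from Appendix B.

For the exponential kernel, $K_{ab}=\exp(-\|k_a-k_b\|^2/2)$. So $K$ satisfies the closed conditions $K_{ab}\ge K_{ac}^2K_{cb}^2$. For the swaps $a=\{1,2\}$, $b=\{3,4\}$, $c=\{2,3\}$, a matrix $(\xi_a^\top\xi_b/2)$ would give $0\ge1/16$.

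Now consider the compact set of tuples $(b_a,\hat\psi_a)_a$ with Gram matrix in this closed set. Fix a tuple, and let $X_g$ be the closure of $\{r(x):\pi(x)=g\}$.

If these compact sets were pairwise disjoint, a nearest-point rule on a sufficiently fine finite net would recover $\pi(x)$ from $r(x)$. This rule is semialgebraic. By Proposition 1, the matrix $(K_{ab}b_b)$ would have root form. Then $b_a=2$ for all $a$, and Lemma 4 would give $K_{ab}=\xi_a^\top\xi_b/2$, which we have excluded.

So two of the sets meet, and suitable words exist for this tuple. The same words work in a neighborhood of the tuple. A finite subcover gives $L_0$. ∎

A *family* $\mathbf x$ consists of words $x_g$, for $g\in\mathrm{Alt}(5)$, with $\pi(x_g)=g$. Its length $|\mathbf x|$ is the largest word length. Its *spread* in head $h$ is

$$\varepsilon_h(\mathbf x)=\max_{g,g'}\|M^h(x_g)-M^h(x_{g'})\|.$$

Every spread is at most 4.

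**Lemma 6** *Two words $x,x'$ with $\pi(x)\ne\pi(x')$ yield a family of length $O(|x|+|x'|)$ whose spread in every head is $O(\|M^h(x)-M^h(x')\|)$.*

*Proof.* Put $\gamma=\pi(x')\pi(x)^{-1}\ne1$. Its conjugates generate a group containing $\mathrm{Alt}(5)$. So there is a list of conjugates $g_i\gamma g_i^{-1}$, of bounded length, such that every element of $\mathrm{Alt}(5)$ is the product of a sublist.

Choose short words $y_i,y_i'$ with permutations $g_i$ and $\pi(x)^{-1}g_i^{-1}$. Then $y_ixy_i'$ has trivial permutation, and $y_ix'y_i'$ has permutation $g_i\gamma g_i^{-1}$. Concatenate these blocks, using $x'$ on the required sublist and $x$ elsewhere. Any two resulting words differ in boundedly many slots, and telescoping bounds the spread. ∎

**Lemma 7** *Let $\mathbf x,\mathbf y$ be families, $\mathcal H$ a nonempty set of heads, and $0<\delta\le1/2$. For some $L=O(|\mathcal H|\log(1/\delta))$, there is a family $\mathbf z$ with*

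$$|\mathbf z|=O\big(L(|\mathbf x|+|\mathbf y|)\big),\qquad \varepsilon_h(\mathbf z)=O\big(\delta+L^2\varepsilon_h(\mathbf x)\varepsilon_h(\mathbf y)\big)\quad(h\in\mathcal H),$$

*provided that the stated length bound is at most $2^s/8$.*

*Proof.* For $P,Q\in\mathrm{Alt}(5)^L$, write

$$W(P,Q)=x_{P_1}y_{Q_1}\cdots x_{P_L}y_{Q_L}.$$

The ball of radius 2 in the $30\times30$ matrices is covered by $(O(1)/\delta)^{900}$ sets of diameter $\delta$. Choose $L$ so that $60^L$ exceeds the $|\mathcal H|$-th power of this number. By pigeonhole, there are $P\ne P'$ such that $W(P,\mathbf 1)$ and $W(P',\mathbf 1)$ have matrices within $\delta$ in every head of $\mathcal H$. Here $\mathbf 1$ is the all-identity sequence.

For any $Q$, consider the mixed difference

$$M^h(W(P,Q))-M^h(W(P',Q))-M^h(W(P,\mathbf 1))+M^h(W(P',\mathbf 1)).$$

Telescoping first in $P$ and then in $Q$ gives $L^2$ terms. Each has one difference from $\mathbf x$, one difference from $\mathbf y$, and three word matrices of norm at most 2. Hence

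$$\|M^h(W(P,Q))-M^h(W(P',Q))\|\le\delta+8L^2\varepsilon_h(\mathbf x)\varepsilon_h(\mathbf y).$$

It remains to choose $Q$ so that the permutations differ. Let $i$ be the first index with $P_i\ne P_i'$, and set $Q_j=1$ for $j\ne i$. The two permutations are $B_1Q_iB_2$ and $B_1'Q_iB_2'$, with $B_1\ne B_1'$. If they agreed for every $Q_i$, then $(B_1')^{-1}B_1$ would be a nontrivial central element of $\mathrm{Alt}(5)$. So some $Q$ separates them, and Lemma 6 applies. ∎

### C.3 Completing the Proof

**One head.** Suppose that a family has spread at most $\varepsilon$ in a given head. Apply Lemma 7 to two copies of it, with only this head and with $\delta=\varepsilon^2$. The new spread is $O(\varepsilon^2\log^2(1/\varepsilon))$. This is at most $\varepsilon^{3/2}$ once $\varepsilon\le\varepsilon_0$, for a small constant $\varepsilon_0$.

For a word of length at most $L_0$, the matrix $M(x)$ is within $(1+4\theta)^{L_0}-1$ of $\operatorname{diag}(I,r(x),I)$. So when $s_0$ is large, Lemmas 5 and 6 supply an initial family of constant length and spread at most $\varepsilon_0$.

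After $O(\log s)$ rounds, the spread is at most $2^{-4s}$. Each round multiplies the length by $O(s)$, so the final length is $s^{O(\log s)}$.

**All heads.** Combine the $H+1\le s$ resulting families along a balanced binary tree. At each node, apply Lemma 7 with all heads and $\delta=2^{-4s}$, so that $L=O(s^2)$.

Suppose that one of the two input families has spread at most $\varepsilon\ge\delta$ in some head. The other has spread at most 4 there, so the output has spread at most $s^{O(1)}\varepsilon$ in that head. Each level also multiplies the length by $s^{O(1)}$. At the root we obtain a family $\mathbf z$ with

$$|\mathbf z|\le s^{O(\log s)},\qquad \varepsilon_h(\mathbf z)\le2^{-4s}s^{O(\log s)}\quad\text{for every head }h.$$

**The two inputs.** Choose $g\in\mathrm{Alt}(5)$ with $g(2)\ne2$, and let $a=\{1,2\}$. The words $z_1a$ and $z_ga$ have the same last token, and their answers are $2$ and $g(2)$.

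The upper right block of $M$ is $\theta^2\widehat U$. So in every head their states differ by at most

$$2\theta^{-2}\,2^{-4s}s^{O(\log s)}\le2^{-s}\le2^{-p}.$$

In the counting head, the states are integer vectors at distance less than one, so the token counts agree. Both words have length at most $\exp(O(\log^2(H+p)))$. ∎
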